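# The Price of Fusion: Tight Sample Complexity of Multimodal Pairwise Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A multimodal distance is usually a sum of terms, each of which combines a few modalities. This paper determines the statistical cost of that choice for Mahalanobis metrics, with no bound on the data or on the matrices. Suppose there are $K$ modalities with $p$ features each, $d=Kp$, and each term combines at most $r\ge2$ modalities. At relative margin $\gamma$, the complexity of the class is

$$
D\asymp d\cdot\min\Big\{d,\ \frac1{\gamma^2},\ \frac1\gamma\sqrt{r\Big(p+\log_+\frac1{rp\gamma^2}\Big)}\Big\}.
$$

The upper bound holds for all parameters. The lower bound matches it up to an absolute constant unless both $K$ and $1/\gamma$ exceed $e^{rp}$. Given $n\ge D$ items and the labels of all their pairs, the minimax excess risk is then of order $\sqrt{D/n}$, and the minimax error on separable data is of order $D/n$. For large $K$ the complexity is linear in the number of modalities, although the number of parameters is quadratic. In a broad regime, the cost of pairwise fusion is the geometric mean of the costs of late and early fusion. The same $D$ is the optimal size of a sparsifier that preserves a quadratic form on every set of $r$ modalities.

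## 1. Introduction

A multimodal metric learner must decide how far its modalities interact. Late fusion adds one distance per modality, and early fusion learns one distance on all features. Intermediate designs add distances defined on pairs or small groups of modalities. Parameter counting does not separate these designs, because pairwise terms already span all symmetric matrices.

**Table 1.** Scope of generalization results for metric learning.

| Reference | No norm constraint | Modality structure | Intermediate fusion orders | Sample complexity lower bound |
|---|:-:|:-:|:-:|:-:|
| Jin et al. (2009); Cao et al. (2016) | ✗ | ✗ | ✗ | ✗ |
| Verma & Branson (2015) | ✗ | ✗ | ✗ | ✓ |
| Lei & Ying (2016); Zhou et al. (2026) | ✗ | ✓ | ✗ | ✗ |
| Alon et al. (2024); Arvanitakis et al. (2026) | ✓ | ✗ | ✗ | ✓ |
| **This paper** | ✓ | ✓ | ✓ | ✓ |

Most guarantees for metric learning depend on norms of the matrix and of the data (Table 1). Building on Huang et al. (2021), Zhou et al. (2026) ask how the number and granularity of modalities affect pairwise generalization, and argue that finer modalities reduce complexity. Their estimate passes to diagonal matrices by a change of basis. That basis depends on the matrix, so the step does not control a class of metrics, and nothing below relies on it.

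The closest sharp results concern unrestricted embeddings. Alon et al. (2024) and Arvanitakis et al. (2026) study their VC dimension under triplet comparisons, the latter with a margin. The early fusion value $d\min\{d,\gamma^{-2}\}$ is a Mahalanobis counterpart of that work, and no novelty is claimed for it. In sparsification, general quadratic forms need order $d/\varepsilon^2$ terms at accuracy $\varepsilon$ (Batson et al., 2012). A $1/\varepsilon$ dependence, with logarithmic factors, is known for sketches of graph Laplacians and is proved by graph decomposition (Jambulapati & Sidford, 2018; Lau et al., 2024). These results leave the following question open.

> *How many examples does a multimodal metric need, as a function of the number of modalities, their size, and the number that are fused at a time?*

The contributions are as follows.

- Matching bounds on the margin dimension across fusion orders, including a logarithm that turns out to be necessary (Theorem 3.6).
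- The resulting generalization bounds and minimax rates (Theorem 3.7), and an optimal sparsification theorem (Corollary 3.8).
- A method for replacing arbitrarily correlated modalities by orthogonal ones, at a cost independent of their number and conditioning (Lemma 3.3).

## 2. Preliminaries

**Multi-modal learning.** An input $x=(x^{(1)},\dots,x^{(K)})\in\mathbb R^d$ has $K$ modalities $x^{(u)}\in\mathbb R^p$, so $d=Kp$. Items $z_i=(x_i,y_i)$, $i\le n$, are drawn independently from an unknown distribution, with $n\ge2$. A symmetric function $\sigma(z,z')\in\{\pm1\}$ marks each pair as similar ($+1$) or dissimilar ($-1$). Equality of class labels is one example. The learner sees the items and all pair labels.

**Metric learning.** For $A\succeq0$, let $d_A(x,x')=(x-x')^\top A(x-x')$. The margin loss is

$$
\ell(A;z,z')=\min\Big\{1,\max\Big\{0,\ 1+\sigma(z,z')\frac{d_A(x,x')-1}{\gamma}\Big\}\Big\}.
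$$

Its mean over two independent items is the risk $\mathcal R(A)$. Its average over all sample pairs $i\ne j$ is $\widehat{\mathcal R}(A)$. The risk bounds the error of predicting "similar" when $d_A<1$. Since $A$ can be rescaled, $\gamma$ is a margin relative to the threshold.

**Notation.** The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants, and $C$ denotes such a constant. Logarithms are natural, and $\log_+=\max\{0,\log\}$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

## 3. Main Results

This section defines the classes, presents the geometric results behind the upper bound, and then states the learning guarantees. All proofs are in the appendix.

### 3.1. Key Definitions

**Definition 3.1.** For $1\le r\le K$, the class $\mathcal A_r$ of *fusion order* $r$ consists of all finite sums of positive semidefinite matrices, each supported on the coordinates of at most $r$ modalities.

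Late fusion is $\mathcal A_1$ and early fusion is $\mathcal A_K$. For $p=1$, the class $\mathcal A_r$ is the cone of matrices of factor width at most $r$ (Boman et al., 2005).

**Definition 3.2.** Vectors $v_1,\dots,v_N\in\mathbb R^d$ are *$\gamma$-shattered* if, for each $\xi\in\{\pm1\}^N$, some witness $A\in\mathcal A_r$ satisfies $\xi_j(v_j^\top Av_j-1)\ge\gamma$ for all $j$. The largest such $N$ is the margin dimension $\operatorname{fat}_r(\gamma)$.

Put $\vartheta=\log_+\frac1{rp\gamma^2}$. For $r\ge2$, define

$$
\begin{aligned}
D^+(\gamma)&=d\min\Big\{d,\ \gamma^{-2},\ \gamma^{-1}\sqrt{r(p+\vartheta)}\Big\},\\
D^-(\gamma)&=d\min\Big\{d,\ \gamma^{-2},\ \gamma^{-1}\sqrt{r(p+\min\{\vartheta,rp\})}\Big\}.
\end{aligned}
$$

For $r=1$, define $D^+=D^-=d\min\{p,\gamma^{-2}\}$.

*Remark.* If $\min\{K,1/\gamma\}\le e^{rp}$, then $D^+\asymp D^-$. Indeed, $\gamma\ge e^{-rp}$ gives $\vartheta\le2rp$. If $K\le e^{rp}$ and $\vartheta>2rp$, then $\sqrt{rp}/\gamma\ge rpK\ge d$, and the third term affects neither minimum.

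### 3.2. Foundational Findings for Fused Metrics

The main obstacle is redundancy. On a given data set, the features of different modalities may cancel almost exactly, at many scales at once. The first lemma removes this obstacle.

**Lemma 3.3 (orthogonalization).** Let $F_1,\dots,F_K$ be subspaces of dimension at most $p$ in a Euclidean space, and write $F_S=\sum_{u\in S}F_u$. For each $q\in(0,1]$ there is an operator $0\preceq T\preceq I$ with $\operatorname{tr}T\le qKp$ and the following property.

For each $\eta\in(0,1]$ there is a random system $(Z,E_1,\dots,E_K)$ taking finitely many values. Here $Z\subseteq[K]$, and the $E_u$ are mutually orthogonal subspaces of dimension at most $p$. For all $S\subseteq[K]$ and $f\in F_S$,

$$
\mathbb P(S\subseteq Z)\ge(\eta/2)^{|S|},\qquad
\big|(I-T)f-\mathbb E[P_Sf\mid S\subseteq Z]\big|\le\sqrt{\eta/q}\,|f|,
$$

where $P_S$ is the projection onto $\bigoplus_{u\in S}E_u$.

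> **Insight 1:** Apart from an operator of small trace and a small error, a vector built from $r$ correlated modalities is an average of vectors built from $r$ orthogonal blocks. The required conditioning has probability at least $(\eta/2)^r$, whatever the value of $K$.

**Lemma 3.4 (localization).** Let $G$ be a centered Gaussian symmetric matrix such that

$$
\operatorname{Var}\langle G,M\rangle\le\|M\|_F^2\ \text{ for all }M,\qquad \mathbb EG^2\preceq bI,\qquad b\ge erp.
$$

Let $E_1,\dots,E_K$ be mutually orthogonal subspaces of dimension at most $p$, and write $M_S=P_SMP_S$. There are seminorms $\Lambda_1,\dots,\Lambda_K$ on symmetric matrices such that, for all symmetric $M$, all $1\le|S|\le r$ and all $k\ge1$,

$$
\|M_S\|\le\max_{u\in S}\Lambda_u(M),\qquad
\big(\mathbb E\Lambda_u(G)^k\big)^{1/k}\lesssim\sqrt{r\Big(p+\log\frac b{rp}\Big)}+\sqrt k .
$$

> **Insight 2:** One convex constraint per modality controls all $\binom Kr$ modality subsets. This avoids a union bound over subsets and the factor $\log K$ that it would bring.

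**Theorem 3.5 (balancing).** Let $v_1,\dots,v_N\in\mathbb R^d$ with $N\ge2d$. Put $B=N/d$ and $L=\max\{e,B/(rp)\}$. There is $c\in[-1,1]^N$, with at least $N/8$ entries equal to $\pm1$, such that for every $A\in\mathcal A_r$,

$$
\Big|\sum_jc_j\,v_j^\top Av_j\Big|\le\varepsilon_N\sum_jv_j^\top Av_j,
\qquad
\varepsilon_N=C\min\Big\{\frac1{\sqrt B},\ \frac{\sqrt{r(p+\log L)}}{B}\Big\}.
$$

### 3.3. Generalization Bounds and the Impact of Fusion

**Theorem 3.6 (main theorem).** For all $K$, $p$, $r\le K$ and $\gamma\in(0,1/2]$,

$$
D^-(\gamma)\lesssim\operatorname{fat}_r(\gamma)\lesssim D^+(\gamma).
$$

In particular, $\operatorname{fat}_r(\gamma)\asymp D^+(\gamma)$ whenever $\min\{K,1/\gamma\}\le e^{rp}$.

> **Insight 3:** Suppose $K\ge2$ and $\log(1/\gamma)\le p\le\gamma^{-2}\le d$. Late, pairwise and early fusion then have margin dimensions of order
> $$dp,\qquad d\sqrt p/\gamma,\qquad d/\gamma^2 .$$
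> The middle value is the geometric mean of the other two. At fixed $d$, splitting the features into finer modalities lowers the cost of pairwise fusion in proportion to $\sqrt p$.

**Theorem 3.7.** Let $\gamma\in(0,1/8]$.

(a) For every distribution and similarity, with probability at least $1-\delta$,

$$
\sup_{A\in\mathcal A_r}|\mathcal R(A)-\widehat{\mathcal R}(A)|\le C\sqrt{\frac{D^+(\gamma)}n}+\sqrt{\frac{2\log(1/\delta)}n}.
$$

(b) For every learner that outputs a pair classifier, there is a problem on which its expected error exceeds $\inf_{A\in\mathcal A_r}\mathcal R(A)$ by $\gtrsim\min\{1,\sqrt{D^-(\gamma)/n}\}$.

(c) Over problems in which some $A\in\mathcal A_r$ has $\mathcal R(A)=0$, the minimax expected error is $\gtrsim\min\{1,D^-(\gamma)/n\}$ and $\lesssim\min\{1,D^+(\gamma)/n\}$.

> **Insight 4:** Empirical risk minimization attains the minimax excess risk whenever $D^+\asymp D^-$. Extra modalities can lower the worst-case sample complexity only by enlarging the margin. In the regime of Insight 3, with $p$ fixed, pairwise fusion gains when $\gamma$ grows faster than $K$. Early fusion gains when $\gamma$ grows faster than $\sqrt K$.

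**Corollary 3.8.** Let $\varepsilon\in(0,1/6]$. For any $v_1,\dots,v_N\in\mathbb R^d$ there are weights $w_j\ge0$, with $\lesssim D^+(\varepsilon)$ of them nonzero, such that

$$
\Big|\sum_j(w_j-1)\,v_j^\top Av_j\Big|\le\varepsilon\sum_jv_j^\top Av_j\qquad\text{for all }A\in\mathcal A_r.
$$

Some families require $\gtrsim D^-(\varepsilon)$ nonzero weights.

Equivalently, the reweighting preserves every $r$-modality principal submatrix of $\sum_jv_jv_j^\top$ within a factor $1\pm\varepsilon$ in the semidefinite order. The case $r=K$ recovers the bound of Batson et al. (2012).

## 4. Conclusion

The sample complexity of fused Mahalanobis metrics is governed by the smallest of three quantities: the parameter count, the early fusion value $d/\gamma^2$, and a fusion term that is linear in $1/\gamma$ up to the stated logarithm.

Two limitations remain. When both $K$ and $1/\gamma$ exceed $e^{rp}$, the bounds can differ by a factor of order $\max\{1,\sqrt{\vartheta/(rp)}\}$, and this gap is not closed here. The statistical lower bounds also use a similarity that is not transitive. The upper bounds cover class labels, but may be improvable in that special case.

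## Impact Statement

This work is theoretical and may help in choosing a fusion architecture for a given amount of data. Its rates describe the worst case, and it makes no claim about the running time of learning.

## References

- Alon, N., Avdiukhin, D., Elboim, D., Fischer, O., Yaroslavtsev, G. Optimal sample complexity of contrastive learning. *ICLR*, 2024.
- Alon, N., Hanneke, S., Holzman, R., Moran, S. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.
- Alweiss, R., Lovett, S., Wu, K., Zhang, J. Improved bounds for the sunflower lemma. *Ann. of Math.*, 2021.
- Arvanitakis, D., Chatziafratis, V., Luo, Y., Makarychev, K. Optimal VC dimension of contrastive learning with margin. arXiv:2609.38834, 2026.
- Bandeira, A., Boedihardjo, M., van Handel, R. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023.
- Bansal, N., Jiang, H., Meka, R. Resolving matrix Spencer conjecture up to poly-logarithmic rank. *STOC*, 2023.
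- Batson, J., Spielman, D., Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- Boman, E., Chen, D., Parekh, O., Toledo, S. On factor width and symmetric H-matrices. *Linear Algebra Appl.*, 2005.
- Bourgain, J., Tzafriri, L. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.*, 1987.
- Cao, Q., Guo, Z.-C., Ying, Y. Generalization bounds for metric and similarity learning. *Mach. Learn.*, 2016.
- Clémençon, S., Lugosi, G., Vayatis, N. Ranking and empirical minimization of U-statistics. *Ann. Statist.*, 2008.
- Haussler, D., Littlestone, N., Warmuth, M. Predicting {0,1}-functions on randomly drawn points. *Inform. Comput.*, 1994.
- Huang, Y., Du, C., Xue, Z., Chen, X., Zhao, H., Huang, L. What makes multi-modal learning better than single (provably). *NeurIPS*, 2021.
- Jambulapati, A., Reis, V., Tian, K. Linear-sized sparsifiers via near-linear time discrepancy theory. *SODA*, 2024. arXiv:2305.08434.
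- Jambulapati, A., Sidford, A. Efficient $\tilde O(n/\epsilon)$ spectral sketches for the Laplacian and its pseudoinverse. *SODA*, 2018.
- Jin, R., Wang, S., Zhou, Y. Regularized distance metric learning: theory and algorithm. *NeurIPS*, 2009.
- Lau, L. C., Wang, R., Zhou, H. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146, 2024.
- Lei, Y., Ying, Y. Generalization analysis of multi-modal metric learning. *Anal. Appl.*, 2016.
- Mendelson, S., Vershynin, R. Entropy and the combinatorial dimension. *Invent. Math.*, 2003.
- Reis, V., Rothvoss, T. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.
- Reis, V., Rothvoss, T. Vector balancing in Lebesgue spaces. *Random Structures Algorithms*, 2023. arXiv:2007.05634.
- Royen, T. A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. *Far East J. Theor. Stat.*, 2014.
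- Tropp, J. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- Verma, N., Branson, K. Sample complexity of learning Mahalanobis distance metrics. *NeurIPS*, 2015.
- Zhou, R., Zhang, X., Liu, L. Quantifying multimodal capabilities: formal generalization guarantees in pairwise metric learning. arXiv:2605.01424, 2026.

## Appendix

### A. Known results used

Throughout, $g$ is a standard Gaussian vector in $\mathbb R^m$.

**(F1)** (Royen, 2014.) Closed symmetric convex sets $\mathcal K_1,\mathcal K_2,\dots$ satisfy $\mathbb P(g\in\bigcap_i\mathcal K_i)\ge\prod_i\mathbb P(g\in\mathcal K_i)$.

**(F2)** (Reis & Rothvoss, 2023, Theorem 6.) Let $\mathcal K$ be symmetric and convex with $\mathbb P(g\in\mathcal K)\ge e^{-\alpha m}$, and let $U$ be a subspace of dimension at least $m/2$. Then $C_\alpha\mathcal K\cap U\cap[-1,1]^m$ contains a point with at least $m/4$ entries equal to $\pm1$. The constant $C_\alpha$ depends only on $\alpha$.

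**(F3)** (Reis & Rothvoss, 2020; Jambulapati et al., 2024, Section 4.) If $X_1,\dots,X_m\succeq0$ are $\nu\times\nu$ matrices with $\sum_jX_j\preceq I$ and $m\ge\nu$, then $\mathbb P\big(\|\sum_jg_jX_j\|\le C\sqrt{\nu/m}\big)\ge e^{-Cm}$.

**(F4)** (Bandeira et al., 2023.) A centered Gaussian symmetric $\nu\times\nu$ matrix with $\operatorname{Var}\langle G,M\rangle\le\|M\|_F^2$ for all $M$ satisfies $\mathbb E\|G\|\lesssim\|\mathbb EG^2\|^{1/2}+\log^{3/2}(2\nu)$.

**(F5)** (Tropp, 2015, Theorem 5.1.1.) Independent $\nu\times\nu$ matrices with $0\preceq X_i\preceq aI$ satisfy $\mathbb E\|\sum_iX_i\|\le2\|\sum_i\mathbb EX_i\|+a\log\nu$.

**(F6)** (Mendelson & Vershynin, 2003.) For a class of functions bounded by $1$, any probability measure and $t\in(0,1)$, the $L_2$ metric entropy at scale $t$ is at most $C\log(2/t)$ times the fat-shattering dimension at scale $t/C$.

**(F7)** (Gaussian concentration.) If $X$ is a supremum of absolute values of jointly Gaussian centered variables of variance at most $1$, then $(\mathbb EX^k)^{1/k}\le\mathbb EX+C\sqrt k$ for $k\ge1$.

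Three proof ideas also have precedents. Removing large singular directions before applying (F4) is due to Bansal et al. (2023). Random coordinate restriction goes back to Bourgain & Tzafriri (1987). Planting a fixed set inside a random one is used by Alweiss et al. (2021).

### B. Proof of Lemma 3.3

Let $\theta$ be uniform on $[0,q]$, and let $t_u,t'_u$, $u\in[K]$, be exponential with rate one, all independent. Define

$$
W=\{u:t_u\le\theta\},\qquad Z_t=\{u:t'_u\le t\},\qquad Z=Z_\eta,\qquad T=\mathbb E\operatorname{Proj}_{F_W}.
$$

The operator $T$ does not depend on $\eta$, and $\operatorname{tr}T\le p\,\mathbb E|W|\le qKp$. Also $\mathbb P(S\subseteq Z)=(1-e^{-\eta})^{|S|}\ge(\eta/2)^{|S|}$.

Start from $F_W$ and add the spaces $F_u$, $u\in Z$, in increasing order of $t'_u$. Let $E_u$ be the orthogonal increment created by $F_u$, and let $E_u=\{0\}$ for $u\notin Z$.

Fix a unit vector $f\in F_S$. On the event $S\subseteq Z$,

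$$
f=\operatorname{Proj}_{F_W}f+P_Sf+P_{[K]\setminus S}f .
$$

The set $W$ is independent of this event, so the first term has conditional mean $Tf$. By Jensen's inequality, it suffices to bound the conditional second moment of the last term by $\eta/q$.

For $Y\subseteq[K]$, put $\phi(Y)=|\operatorname{Proj}_{F_Y}f|^2\in[0,1]$ and $\partial_v\phi(Y)=\phi(Y\cup\{v\})-\phi(Y)\ge0$. For fixed $Y$, write $Y_a=Y\cup\{u:t_u\le a\}$. The Margulis–Russo formula gives $\frac{d}{da}\mathbb E\phi(Y_a)=\mathbb E\sum_v\partial_v\phi(Y_a)$. Averaging over $a\in[0,q]$ yields

$$
\mathbb E\sum_v\partial_v\phi(W\cup Y)\le1/q. \tag{1}
$$

Write $\mathbb E'$ for expectation given $S\subseteq Z$. For $v\notin S$, this conditioning leaves $t'_v$ exponential and independent of everything else. Integrating over its value,

$$
\mathbb E'|P_{\{v\}}f|^2=\int_0^\eta e^{-t}\,\mathbb E'\partial_v\phi\big(W\cup(Z_t\setminus\{v\})\big)\,dt=\int_0^\eta\mathbb E'\partial_v\phi(W\cup Z_t)\,dt .
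$$

The second equality holds because $\partial_v\phi(W\cup Z_t)=0$ when $t'_v\le t$. Sum over $v\notin S$ and apply (1) conditionally on $Z_t$. The total is at most $\eta/q$. ∎

### C. Proof of Lemma 3.4

Write $P_u=P_{\{u\}}$ and $\lambda^2=r(p+\log\frac b{rp})$.

**Weak interactions.** Let $w_{uv}=\mathbb E\|P_uGP_v\|_F^2$, so that $\sum_vw_{uv}\le pb$. Define a graph $\Gamma$ by joining $u\ne v$ when $w_{uv}>b^{-5}$. Its closed neighborhoods have at most $pb^6+1\le b^7$ vertices. Put

$$
\beta_u(M)=r\max_{v\ne u,\ v\not\sim u}\|P_uMP_v\|_F,
$$

with an empty maximum equal to zero. Gaussian fourth moments give

$$
\mathbb E\beta_u(G)\le r\Big(3\sum_{v\ne u,\ v\not\sim u}w_{uv}^2\Big)^{1/4}\le r(3pb^{-4})^{1/4}\le1.
$$

Since $r^2b^{-5}\le1$, (F7) applies to $\beta_u(G)$.

**Reduction to connected sets.** Let $h=\lceil\log b\rceil$. Let $\mathcal C_u$ be the family of connected sets of size at most $r$ that contain $u$ and lie within distance $h$ of $u$. Put $\alpha_u(M)=\max_{S'\in\mathcal C_u}\|M_{S'}\|$.

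Let $\widetilde M$ keep only the blocks $P_uMP_v$ with $u=v$ or $u\sim v$. The row-sum bound for symmetric block matrices gives $\|M_S-\widetilde M_S\|\le\max_{u\in S}\beta_u(M)$ whenever $|S|\le r$.

Expand $\operatorname{tr}(\widetilde M_S)^{2h}$ in an orthonormal basis adapted to the blocks. Some $u\in S$ and unit vector $y\in E_u$ satisfy

$$
|(\widetilde M_S)^hy|\ge\|\widetilde M_S\|^h/\sqrt{rp}.
$$

Let $S'\in\mathcal C_u$ be the ball of radius $h$ about $u$ in the graph induced on $S$. Then $(\widetilde M_S)^hy=(\widetilde M_{S'})^hy$, so $\|\widetilde M_S\|\le2\|\widetilde M_{S'}\|$. Therefore

$$
\|M_S\|\le2\max_{u\in S}\alpha_u(M)+3\max_{u\in S}\beta_u(M).
$$

Take $\Lambda_u=5(\alpha_u+\beta_u)$. By (F7), it remains to prove $\mathbb E\alpha_u(G)\lesssim\lambda$.

**Case 1: $\log b\le4(p+\log\frac b{rp})$.** Each set in $\mathcal C_u$ is the range of a lazy walk of length $2r$ from $u$. Hence $|\mathcal C_u|\le b^{14r}$. For each such set, take a $1/4$-net of its unit sphere of size at most $9^{rp}$. The Gaussian maximal inequality gives $\mathbb E\alpha_u(G)\lesssim\sqrt{rp+r\log b}\lesssim\lambda$.

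**Case 2: $\log b>4(p+\log\frac b{rp})$.** Now $p\le b^{1/4}$ and $b/(rp)\le b^{1/4}$, so $r\ge\sqrt b$.

Restrict $G$ to the blocks within distance $h$ of $u$. This preserves the hypotheses. The new dimension $\nu$ is at most $pb^{7h}$, so $\log^3(2\nu)\lesssim\log^6b\lesssim r$.

Let $\Phi_v=\mathbb E\,GP_vG$. The hypotheses give $0\preceq\Phi_v\preceq pI$ and $\sum_v\Phi_v\preceq bI$. Form a set $Y$ by keeping each remaining block independently with probability $\rho=rp/b$. By (F5),

$$
\mathbb E\Big\|\sum_{v\in Y}\Phi_v\Big\|\le2rp+p\log\nu\lesssim rp.
$$

Call $Y$ *good* if $\|\sum_{v\in Y}\Phi_v\|\le C_1rp$, for a large absolute constant $C_1$. Conditioning on $S'\subseteq Y$ amounts to replacing $Y$ by $Y\cup S'$, which adds at most $rp$ to this norm. Markov's inequality therefore gives

$$
\mathbb P(Y\text{ is good and }Y\supseteq S')\ge\rho^r/2\qquad\text{for every }S'\in\mathcal C_u.
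$$

With $k_0=r\log(1/\rho)\ge1$, it follows that

$$
\alpha_u(G)^{k_0}\le2e^{k_0}\,\mathbb E_Y\big[\mathbf 1\{Y\text{ good}\}\,\|G_Y\|^{k_0}\big].
$$

For good $Y$, we have $\|\mathbb EG_Y^2\|\le C_1rp$, so (F4) gives $\mathbb E\|G_Y\|\lesssim\sqrt{rp}$. Take expectations over $G$ and apply (F7). This yields $\mathbb E\alpha_u(G)\lesssim\sqrt{rp}+\sqrt{k_0}\lesssim\lambda$. ∎

### D. Proof of Theorem 3.5

**Whitening.** Let $X=\sum_jv_jv_j^\top$, which we may assume is nonzero, and let $V$ be its range. Put $x_j=X^{-1/2}v_j\in V$, so that $\sum_jx_jx_j^\top=I_V$. Let $F_u$ be the image under $X^{1/2}$ of the coordinate subspace of modality $u$. Define $Q(c)=\sum_jc_jx_jx_j^\top$.

Each $A\in\mathcal A_r$ is a sum of matrices $aa^\top$ with $a$ supported on $r$ modalities. For $f=X^{1/2}a$, we have $\langle f,x_j\rangle=\langle a,v_j\rangle$. It therefore suffices to find $c$ with enough entries $\pm1$ such that

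$$
\|Q(c)\|\lesssim B^{-1/2},\qquad |f^\top Q(c)f|\lesssim\lambda/B\quad\text{for all unit }f\in F_S,\ |S|\le r,
$$

where $\lambda^2=r(p+\log L)$.

**Scales.** For $l\ge0$, let $T_l$ be the operator of Lemma 3.3 with $q_l=16^{-l-1}$. Put $R_0=I$ and $R_{l+1}=R_lT_l$. Then $\|R_l\|\le1$ and $\|R_l\|_F^2\le16^{-l}d$. Telescoping gives

$$
I=\sum_{l\ge0}R_l(I-T_l). \tag{2}
$$

Let $J$ be the set of indices $j$ with $|R_l^\top x_j|^2\le4\cdot8^{-l}/B$ for every $l$. Since $\sum_j|R_l^\top x_j|^2=\|R_l\|_F^2$, level $l$ excludes at most $2^{-l}N/4$ indices. Thus $|J|\ge N/2$. All vectors $c$ below are supported on $J$.

**Removing large singular directions.** The linear map $c\mapsto Q_{lm}(c):=R_l^\top Q(c)R_m$ on $\mathbb R^J$ has squared Hilbert–Schmidt norm

$$
\sum_{j\in J}|R_l^\top x_j|^2|R_m^\top x_j|^2\le16N\,8^{-l-m}/B^2.
$$

So at most $2^{-l-m}N/16$ of its singular values exceed $\tau_{lm}:=16\cdot2^{-l-m}/B$.

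Let $U\subseteq\mathbb R^J$ be the orthogonal complement of the corresponding right singular vectors, over all $l,m$. Its codimension is at most $N/4\le|J|/2$. Let $\Pi$ project onto $U$, and take $c=\Pi g$ with $g$ standard Gaussian in $\mathbb R^J$. Then

$$
\mathbb EQ(c)^2\preceq\sum_{j\in J}|x_j|^2x_jx_j^\top\preceq(4/B)I.
$$

Consequently, the Gaussian matrix

$$
G_{lm}(c)=\frac1{2\tau_{lm}}\begin{pmatrix}0&Q_{lm}(c)\\Q_{lm}(c)^\top&0\end{pmatrix}
$$

on $V\oplus V$ satisfies the hypotheses of Lemma 3.4 with $2r$ in place of $r$ and $b=2rpL\,4^{l+m}$.

**Convex constraints.** Fix $l,m$, and put $\eta=64^{-l-m-1}/L$ and $k=2r\log(2/\eta)$. Draw two independent systems from Lemma 3.3, with parameters $(q_l,\eta)$ and $(q_m,\eta)$. Call this pair $\omega$, and place one system in each copy of $V$.

This gives $2K$ orthogonal blocks. Lemma 3.4 supplies seminorms $\Lambda_u^\omega$, $u\in[2K]$. Define seminorms of $c$ by

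$$
\Psi_{lmu}(c)=\big(\mathbb E_\omega\,\Lambda_u^\omega(G_{lm}(c))^k\big)^{1/k}.
$$

By Fubini's theorem, Lemma 3.4 and Markov's inequality, each constraint

$$
\Psi_{lmu}(c)\le C\lambda\sqrt{1+l+m} \tag{3}
$$

fails with probability at most $e^{-k}\le64^{-l-m-1}$. These probabilities sum to at most $K\le N$ over all $l,m,u$. The constraint

$$
\|Q(c)\|\le CB^{-1/2} \tag{4}
$$

holds with probability at least $e^{-CN}$. This follows from (F3), together with Anderson's inequality to pass from $g$ to $\Pi g$.

By (F1), all these constraints hold together with probability at least $e^{-CN}$. By (F2), some $c\in U\cap[-1,1]^J$ with at least $N/8$ entries $\pm1$ satisfies (3) and (4) with larger constants. Fix this $c$.

**Verification.** Let $f\in F_S$ be a unit vector, with $|S|\le r$, and fix $l,m$. Let $\mathcal E$ be the event that both systems have $S\subseteq Z$. Then $\mathbb P(\mathcal E)\ge(\eta/2)^{2r}=e^{-k}$.

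Let $y$ and $z$ be the vectors $P_Sf$ in the two systems, with means $\bar y,\bar z$ given $\mathcal E$. They are conditionally independent and have norm at most $1$. Let $\bar S\subseteq[2K]$ consist of the two copies of $S$. Hölder's inequality and (3) give

$$
\begin{aligned}
|\bar y^\top Q_{lm}(c)\bar z|
&\le2\tau_{lm}\,\mathbb E_\omega\Big[\max_{u\in\bar S}\Lambda_u^\omega(G_{lm}(c))\Bigm|\mathcal E\Big]\\
&\le2\tau_{lm}(2re^k)^{1/k}\max_u\Psi_{lmu}(c)
\lesssim2^{-l-m}\sqrt{1+l+m}\;\frac\lambda B .
\end{aligned}
$$

By Lemma 3.3, $\bar y$ and $\bar z$ lie within $2^{-l-m}L^{-1/2}$ of $(I-T_l)f$ and $(I-T_m)f$, respectively. By (4), substituting these vectors changes the bilinear form by at most

$$
C\,2^{-l-m}(LB)^{-1/2}\le C\,2^{-l-m}\sqrt{rp}/B .
$$

Expand both copies of $f$ using (2), and sum over $l,m$. The result is $|f^\top Q(c)f|\lesssim\lambda/B$. ∎

### E. Proof of Theorem 3.6

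**Upper bound.** Let $v_1,\dots,v_N$ be $\gamma$-shattered. Consider the convex hull of the vectors $(v_j^\top Av_j)_j$ of the $2^N$ witnesses. Its support function in direction $c$ is at least $\sum_jc_j+\gamma\|c\|_1$, so it contains $[1-\gamma,1+\gamma]^N$. In particular, $N\le\dim\operatorname{span}\mathcal A_r$. This is at most $d^2$, and at most $dp$ when $r=1$.

Suppose $c$ satisfies $|\sum_jc_jv_j^\top Av_j|\le\varepsilon\sum_jv_j^\top Av_j$ on $\mathcal A_r$. Change its sign if necessary so that $\sum_jc_j\ge0$. Choosing $A$ with $v_j^\top Av_j=1+\gamma\operatorname{sign}c_j$ gives

$$
\gamma\|c\|_1\le\tfrac32\varepsilon N. \tag{5}
$$

If $N<2d$, the bound follows from $D^+\ge d$. Otherwise, Theorem 3.5 and (5) give $\gamma\lesssim\varepsilon_N$. The first term of $\varepsilon_N$ yields $B\lesssim\gamma^{-2}$, and hence $\log L\lesssim1+\vartheta$. The second then yields $B\lesssim\sqrt{r(p+\vartheta)}/\gamma$. Thus $N\lesssim D^+$.

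**A construction.** Let $1\le s\le m$ be integers with $2s\le r$, and put $b=mp$. Let $t$ be an integer with $0\le t\le\min\{sp,\frac15\log\frac ms\}$. We show that $2m$ modalities carry a $\gamma$-shattered set of size at least $b^2/2$ whenever

$$
\gamma\le\frac{\sqrt{s\max\{p,t\}}}{8b}. \tag{6}
$$

Split the modalities into $m$ left and $m$ right ones. Let $\Delta\in\{\pm1\}^{b\times b}$. Form a vector $y$ by choosing $s$ left modalities uniformly and placing independent signs on their coordinates, with zeros elsewhere. Put

$$
H_j=(sp)^{-1/2}\sum_i\Delta_{ij}y_i .
$$

Each $H_j$ has the law of a normalized sum $H$ of $sp$ independent signs. By symmetry, for any function $\psi$,

$$
\mathbb Ey_i^2=\frac{sp}b,\qquad \mathbb E[y_i\psi(H_j)]=\Delta_{ij}\frac{\sqrt{sp}}b\,\mathbb E[H\psi(H)].
$$

Suppose $z$ is a random vector supported on at most $s$ right modalities, with $\mathbb E[z_j\mid y]=\psi(H_j)$ and $\mathbb Ez_j^2\le\zeta$ for all $j$. Let $a=(\sqrt{b/(sp)}\,y,\ z/\sqrt\zeta)$. Adding a nonnegative diagonal matrix to $\mathbb Eaa^\top$ gives $A\in\mathcal A_r$ with unit diagonal. For a left coordinate $i$ and a right coordinate $j$, the vector $v_{ij}=(e_i+e_j)/\sqrt2$ satisfies

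$$
v_{ij}^\top Av_{ij}=1+\Delta_{ij}\frac{\mathbb E[H\psi(H)]}{\sqrt{b\zeta}}. \tag{7}
$$

*(i) Linear choice.* Take $\psi(H)=H$. Let $z$ be $m/s$ times the restriction of $(H_j)_j$ to $s$ uniformly chosen right modalities. Then $\zeta=m/s$. By (7), all $b^2$ vectors $v_{ij}$ are shattered with margin $\sqrt{sp}/b$.

*(ii) Threshold choice, for $t\ge1$.* Take $\psi(H)=\mathbf 1\{H\ge\sqrt{t/8}\}$ and put $\pi=\mathbb E\psi(H)$.

Divide the $sp$ signs into $t$ groups, each of size at least $sp/(2t)$. By the Paley–Zygmund inequality, a group sum is at least half the square root of its size with probability at least $3/32$. If this happens in every group, then $H\ge\sqrt{t/8}$. Hence $\pi\ge11^{-t}\ge\sqrt{s/m}$, and $b\pi\ge\max\{s,\sqrt b\}$.

Let $Y=\{j:\psi(H_j)=1\}$. If $|Y|\le s$, let $z$ be its indicator. Otherwise, let $z$ be $|Y|/s$ times the indicator of a uniform $s$-subset of $Y$. Then

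$$
\mathbb Ez_j^2\le\pi+\frac\pi s\sum_{j'\ne j}X_{jj'},\qquad X_{jj'}=\frac{\mathbb E_y[\psi(H_j)\psi(H_{j'})]}\pi .
$$

Now choose $\Delta$ uniformly. Given column $j$, the variables $X_{jj'}$ are independent, lie in $[0,1]$ and have mean $\pi$. By Chernoff's bound, their sum exceeds $6b\pi$ with probability at most $2^{-6b\pi}<1/(2b)$.

So for more than half of all matrices $\Delta$ we may take $\zeta=7b\pi^2/s$. For these, (7) gives margin at least $\sqrt{st/56}/b$. By the Sauer–Shelah lemma, they realize every sign pattern on some set of at least $b^2/2$ entries. Together, (i) and (ii) prove the claim under (6).

**Choice of parameters.** Shattered sets on disjoint coordinates can be combined by adding their witnesses.

If $p=1$, the coordinate vectors give $\operatorname{fat}_1\ge d$. If $p\ge2$, apply (i) inside a single modality, treating each coordinate as a modality and taking $s=m=b=\lfloor\min\{p/2,\gamma^{-2}\}\rfloor$. The witnesses lie in $\mathcal A_1$. Packing disjoint copies gives $\operatorname{fat}_1\gtrsim d\min\{p,\gamma^{-2}\}$. This proves the lower bound when $r=1$ or $64p\gamma^2>1$.

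In the remaining case, set

$$
s=\Big\lfloor\min\Big\{\frac r2,\frac1{64p\gamma^2}\Big\}\Big\rfloor,\qquad
m_0=\Big\lfloor\min\Big\{\frac K2,\frac{\sqrt{sp}}{8\gamma p}\Big\}\Big\rfloor,
$$

$$
t=\Big\lfloor\min\Big\{sp,\frac15\log\frac{m_0}s\Big\}\Big\rfloor,\qquad
m=\Big\lfloor\min\Big\{\frac K2,\frac{\sqrt{s\max\{p,t\}}}{8\gamma p}\Big\}\Big\rfloor.
$$

Then $1\le s\le m_0\le m$, and (6) holds. Taking $\lfloor K/(2m)\rfloor$ disjoint copies gives $\operatorname{fat}_r\ge dmp/8$. There are three cases.

- If $m=\lfloor K/2\rfloor$, then $mp\gtrsim d$.
- If $m<\lfloor K/2\rfloor$ and $s<\lfloor r/2\rfloor$, then $sp\gtrsim\gamma^{-2}$, so $mp\gtrsim\gamma^{-2}$.
- Otherwise, $s\asymp r$ and $m_0/s\gtrsim(rp\gamma^2)^{-1/2}$. Hence $\max\{p,t\}\gtrsim p+\min\{\vartheta,rp\}$, and $mp\gtrsim\gamma^{-1}\sqrt{r(p+\min\{\vartheta,rp\})}$.

In each case, $\operatorname{fat}_r\gtrsim D^-$. ∎

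### F. Proof of Theorem 3.7

**Part (a).** Let $h_A(v)$ be $(v^\top Av-1)/\gamma$ clipped to $[-1,1]$. The loss equals $\min\{1,1+\sigma h_A(x-x')\}$.

Apply Hoeffding's reduction to $\lfloor n/2\rfloor$ independent pairs (Clémençon et al., 2008), followed by symmetrization and contraction. The expected uniform deviation is then at most a constant times the Rademacher complexity of $\{h_A\}$, plus $C/\sqrt n$. Changing one item changes the deviation by at most $2/n$, so McDiarmid's inequality supplies the confidence term. It remains to bound the Rademacher complexity by $C\sqrt{D^+/n}$.

Suppose $\{h_A\}$ shatters vectors $v_j$ at scale $t$ around levels $a_j\in[-1,1]$. Then the vectors $v_j/\sqrt{1+\gamma a_j}$ are $(\gamma t/2)$-shattered. If the minimum defining $D^+(\gamma)$ is attained by a term other than $\gamma^{-2}$, Theorem 3.6 gives

$$
\operatorname{fat}_r(\gamma t/2)\lesssim D^+(\gamma)\,t^{-1}\sqrt{\log(e/t)}.
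$$

Now (F6) and Dudley's integral give the required bound, because $\int_0^1t^{-1/2}\log^{3/4}(e/t)\,dt<\infty$.

Otherwise, $D^+=d/\gamma^2$. For $w\sim N(0,A)$, the probability $\mathbb P(|\langle w,v\rangle|>1)$ is a fixed increasing function of $v^\top Av$, with derivative bounded below on $[1/2,3/2]$. So $h_A(v)$ is a fixed $(C/\gamma)$-Lipschitz function of that probability. The probability is a mixture of sums of two halfspace indicators, and this class has Rademacher complexity $\lesssim\sqrt{d/n}$. Contraction completes the proof.

**Upper bound in (c).** Take $\lfloor n/2\rfloor$ disjoint training pairs and the test pair. The label patterns on their differences that $\mathcal A_r$ realizes with margin $\gamma$ have VC dimension at most $\operatorname{fat}_r(\gamma)$. The one-inclusion predictor (Haussler et al., 1994; Alon et al., 2021) therefore has expected error at most $\operatorname{fat}_r(\gamma)/(\lfloor n/2\rfloor+1)$.

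**Lower bounds.** We first find $N\gtrsim D^-(\gamma)$ shattered vectors whose mutual distances are at least $1+\gamma$ under all chosen witnesses. When $d$ is bounded by an absolute constant, a single vector suffices.

For larger $d$, reserve $\lfloor p/2\rfloor$ coordinates in each modality if $p\ge2$, and $\lfloor K/2\rfloor$ modalities if $p=1$. Apply Theorem 3.6 to the other coordinates with margin $4\gamma$, capping $r$ at the number of remaining modalities. All parameters change by bounded factors, so this gives vectors $\tilde v_1,\dots,\tilde v_N$ with $D^-(\gamma)\lesssim N\le d^2$.

At least $d/3$ coordinates are reserved. Normalized random sign vectors on them give unit vectors $w_j$ with $|\langle w_j,w_{j'}\rangle|\le1/4$ for $j\ne j'$. Put $v_j=(\frac12\tilde v_j,\frac{\sqrt3}2w_j)$, and extend each witness by the identity on the reserved coordinates. The $v_j$ are $\gamma$-shattered, and their mutual distances are at least $9/8$.

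Use items supported on $\{0,v_1,\dots,v_N\}\times\{\pm1\}$. A pair with one input $0$ and the other item $(v_j,y)$ has similarity $y$. Any other pair is similar exactly when its inputs coincide. Every witness has zero loss on these other pairs, so some witness has risk equal to the Bayes error.

For (c), give each $v_j$ mass $\mu=1/(2\max\{N,n\})$ and put the remaining mass at $0$. Fix the labels of the $v_j$ uniformly at random. Each $v_j$ is unseen with probability at least $1/2$, and its pairs with $0$ have mass at least $\mu$. The expected error is therefore at least $N\mu/4\gtrsim\min\{1,N/n\}$.

For (b), give $0$ mass $1/2$ and each $v_j$ mass $1/(2N)$. Let $v_j$ have label $+1$ with probability $\frac12+\xi_j\kappa$, where $\xi\in\{\pm1\}^N$ and $\kappa$ is a small constant times $\min\{1,\sqrt{N/n}\}$. Flipping one $\xi_j$ changes the law of the sample by Kullback–Leibler divergence $\lesssim n\kappa^2/N$. Misjudging $\xi_j$ costs $\gtrsim\kappa/N$. Assouad's lemma gives expected excess error $\gtrsim\kappa$. ∎

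### G. Proof of Corollary 3.8

If $D^+(\varepsilon)$ equals $d^2$, or equals $dp$ with $r=1$, Carathéodory's theorem gives an exact reweighting of the required size.

Otherwise, put $N_*=C_1D^+(\varepsilon)$ for a large constant $C_1$. While more than $N_*$ vectors remain, apply Theorem 3.5. Choose the sign of $c$ so that at least a $1/16$ fraction of its entries equal $-1$. Replace $v_j$ by $\sqrt{1+c_j}\,v_j$ and delete the zero vectors.

The number of vectors falls geometrically, and $\varepsilon_N\lesssim\varepsilon_{N_*}\sqrt{N_*/N}$ for $N\ge N_*$. The relative errors therefore sum to at most $C\varepsilon_{N_*}$. For large $C_1$ this is at most $\varepsilon/2$, so the accumulated distortion lies in $[1-\varepsilon,1+\varepsilon]$.

For the lower bound, take a $3\varepsilon$-shattered family of size $N\gtrsim D^-(\varepsilon)$. Applying (5) with $c_j=w_j-1$ gives $\|c\|_1\le N/2$. Hence at least $N/2$ weights are nonzero. ∎
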